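\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{{\rm Id}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bh}{\mathbf h}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the optimal complexity of inexact Newton and matrix-free methods for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine, up to an absolute constant, how many matrix-vector products are needed to solve a uniquely solvable absolute value equation $Ax-|x|=b$ of arbitrary dimension. Suppose that $\|A\|\le L$ and that $\|(A-D)^{-1}\|\le c$ for every diagonal $D$ with entries in $[-1,1]$. An inexact semi-smooth Newton method with suitably selected steps converges globally and reaches relative residual $\eps$ with $O(Lc(1+c)\log(1/\eps))$ products. We prove a matching lower bound for all algorithms, randomized ones included, once $L$, $Lc$ and $1/\eps$ exceed an absolute constant. Thus, for bounded $L$, the cost is quadratic in the condition number, whereas for linear systems it is linear. Up to a logarithm, the quadratic lower bound persists when an inexact Newton solve counts as a single operation.

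\medskip
\noindent
{\bf Keywords:} Absolute value equation, inexact semi-smooth Newton method, global convergence, matrix-vector complexity, lower bounds.

\medskip
\noindent {\bf Mathematics Subject Classification (2020):} Primary 90C33; Secondary 65H10, 68Q17.
\end{abstract}

\section{Introduction}
Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for a vector $x$ with
\begin{equation}\label{eq:ave}
F(x):=Ax-|x|-b=0 .
\end{equation}
It is equivalent to the linear complementarity problem; see \cite{MM} and the survey \cite{survey}. It has exactly one solution for every $b$ if and only if the number
\begin{equation}\label{eq:c}
c(A):=\max\left\{\|(A-D)^{-1}\|~:~D\mbox{ diagonal with entries in }[-1,1]\right\}
\end{equation}
is finite \cite{WuLi}. This is the condition number of the AVE introduced by Zamani and Hlad\'{\i}k \cite{ZH}.

Mangasarian \cite{Man} solved \eqref{eq:ave} by the semi-smooth Newton method. Its linear systems are expensive when $A$ is large and sparse. For this reason Bello Cruz, Ferreira and Prudente \cite{BFP} solved them only up to a relative residual, as in \cite{DES}, with an inner solver that uses nothing but products with $A$ and $A^T$. They proved global $Q$-linear convergence under a hypothesis that amounts to $c(A)<1/2$. In their experiments the method was very effective for moderate condition numbers and deteriorated for large ones, and the hypothesis appeared stronger than necessary. This raises two questions. Which AVEs can such a method solve from any starting point? How must its cost grow with the conditioning?

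The full-step method is known to converge under several other conditions \cite{Guo,RR}, but it can cycle on uniquely solvable problems \cite{GBRS}. The methods of \cite{CYH,WX} treat monotone equations, such as those with $\|A^{-1}\|\le1$. The algorithms of Rohn \cite{Rohn} and of Zhang and Wei \cite{ZW} cover all uniquely solvable AVEs, using exact linear algebra. The bounds for interior point methods depend on the dimension and on the handicap of the problem; see \cite{MVV}. For a linear system with condition number $\kappa$ the second question is settled: $\Theta(\kappa\log(1/\eps))$ products are necessary and sufficient, even for randomized algorithms \cite{DEM}. We know of no larger lower bound for AVEs. There are lower bounds for nonlinear systems and for Polyak--{\L}ojasiewicz functions \cite{YG,YFL}, but there the adversary designs the nonlinearity. In \eqref{eq:ave} the nonlinearity is known, and only a matrix is not.

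We answer both questions. Let $\cM(L,c)$ be the set of square matrices, of all orders, with $\|A\|\le L$ and $c(A)\le c$. We show that suitably selected inexact Newton steps converge for every uniquely solvable AVE, and that the worst-case number of products needed on $\cM(L,c)$ is
\[
\Theta\big(Lc\,(1+c)\log(1/\eps)\big)
\]
as soon as $L$, $Lc$ and $1/\eps$ exceed an absolute constant. One Newton system costs $O(Lc\log(1/\eps))$ products. Hence the price of the absolute value is a factor of order exactly $1+c$. It is invisible in the range of \cite{BFP}, and beyond that range no Krylov, momentum or randomized technique removes it. We also prove that, in the worst case, an inexact Newton solve is worth only logarithmically many products.

The remainder of this section fixes notation and recalls two known facts. Section~\ref{sec:upper} defines the method and proves the upper bound (Theorem~\ref{th:upper}). Section~\ref{sec:lower}, the main part of the paper, proves the lower bounds (Theorems~\ref{th:lower} and~\ref{th:newton}). Section~\ref{sec:final} lists what remains open.

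\subsection{Preliminaries}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Id$ is the identity and $e_1$ is the first coordinate vector. We write $\|M\|_{\rm s}$ for the largest absolute row or column sum of $M$. This norm is submultiplicative, and $\|M\|\le\|M\|_{\rm s}$. The set of diagonal matrices with entries in $[-1,1]$, of the order required by the context, is $\cD$, and $D(x):=\diag(\sgn(x))\in\cD$. For square matrices $B,C$ of the same order we put
\[
c(B,C):=\max_{D\in\cD}\|(B+CD)^{-1}\|,
\]
with the value $\infty$ if some $B+CD$ is singular. Thus $c(A)=c(A,-\Id)$. The notation $a\lesssim a'$ means that $a$ is at most an absolute constant times $a'$.

For any $x,y\in\R^n$ there is $D\in\cD$ with $|x|-|y|=D(x-y)$, so that
\begin{equation}\label{eq:secant}
F(x)-F(y)=(A-D)(x-y).
\end{equation}
This gives the first assertion below; see also \cite{ZH}. The second holds because a perturbation $E$ moves singular values by at most $\|E\|$.

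\begin{lemma}\label{le:basic}
Let $c(A)\le c$. Then $\|x-y\|\le c\|F(x)-F(y)\|$ for all $x,y$. Moreover, $c(A+E)\le 2c$ whenever $\|E\|\le 1/(2c)$.
\end{lemma}

The next result is Theorem~4.4 of \cite{BT}, on the accelerated proximal gradient method FISTA. Each iteration of FISTA evaluates $\nabla g$ once and a proximal map of $h$ once.

\begin{lemma}\label{le:fista}
Let $g,h:\R^n\to\R$ be convex, let $\nabla g$ be $\Lambda$-Lipschitz, and let $\bar d$ minimize $\phi=g+h$. The $j$-th iterate $d_j$ of FISTA, started at $0$ with step $1/\Lambda$, satisfies $\phi(d_j)-\phi(\bar d)\le 2\Lambda\|\bar d\|^2/(j+1)^2$.
\end{lemma}

\section{A Globally Convergent Inexact Semi-smooth Newton Method}\label{sec:upper}
The method of \cite{BFP} accepts any $x_{k+1}$ such that
\begin{equation}\label{eq:inexact}
\|[A-D(x_k)]x_{k+1}-b\|\le\theta\|F(x_k)\| .
\end{equation}
We look for a step that reduces the linearized residual for all matrices $A-D$, $D\in\cD$, at the same time. As in the modified Gauss--Newton scheme of \cite{Nes}, we obtain it from a convex upper model. For $x\in\R^n$ and $r=F(x)$, let
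\[
\phi_x(d):=r^TAd+|r|^T|d|+\|Ad\|^2+\|d\|^2 .
\]
This function is strongly convex and vanishes at $0$. Given $x_0\in\R^n$, the method is
\begin{equation}\label{eq:method}
x_{k+1}=x_k+d_k,\qquad \phi_{x_k}(d_k)\le\tfrac12\min\phi_{x_k},\qquad k=0,1,\ldots.
\end{equation}

\subsection{Convergence Analysis}
\begin{lemma}\label{le:model}
Let $c(A)<\infty$, $x\in\R^n$ and $r=F(x)$, and let $\bar d$ be the minimizer of $\phi_x$. Then
\begin{gather}
\|r+(A-D)d\|^2\le\|r\|^2+2\phi_x(d),\qquad\forall~d\in\R^n,~D\in\cD,\label{eq:major}\\
-\phi_x(\bar d)=\|A\bar d\|^2+\|\bar d\|^2\ge\frac{\|r\|^2}{8(1+c(A))^2}.\label{eq:gain}
\end{gather}
\end{lemma}
\begin{proof}
To get \eqref{eq:major}, expand the square and use $-r^TDd\le|r|^T|d|$ and $\|Ad-Dd\|^2\le2\|Ad\|^2+2\|d\|^2$.

Put $q=\|A\bar d\|^2+\|\bar d\|^2$. For $t\ge0$ we have $\phi_x(t\bar d)=at+qt^2$ with $a=r^TA\bar d+|r|^T|\bar d|$. The minimum is attained at $t=1$, so $a=-2q$ and $\phi_x(\bar d)=-q$. Every subgradient of $d\mapsto|r|^T|d|$ has the form $-Dr$ with $D\in\cD$. Hence, for some $D\in\cD$,
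\[
A^Tr-Dr+2A^TA\bar d+2\bar d=0,\qquad\mbox{that is,}\qquad (A-D)^T(r+2A\bar d)=-2\bar d-2DA\bar d .
\]
It follows that $\|r+2A\bar d\|\le2c(A)(\|\bar d\|+\|A\bar d\|)$. Therefore $\|r\|\le2(1+c(A))(\|\bar d\|+\|A\bar d\|)$, and squaring gives \eqref{eq:gain}.
\end{proof}

\begin{theorem}\label{th:upper}
Assume that $c(A)<\infty$, let $x_*$ be the solution of \eqref{eq:ave}, and put
\[
\theta:=\left(1-\frac1{8(1+c(A))^2}\right)^{1/2}.
\]
For every $x_0\in\R^n$, any sequence generated by \eqref{eq:method} satisfies \eqref{eq:inexact} and
\begin{equation}\label{eq:rate}
\|F(x_{k+1})\|\le\theta\|F(x_k)\|,\qquad\|x_k-x_*\|\le c(A)\,\theta^k\|F(x_0)\|,\qquad k=0,1,\ldots.
\end{equation}
Moreover, let $A\in\cM(L,c)$ with $L\ge1$, and let $0<\eps\le1/3$. Then a point $x_k$ with $\|F(x_k)\|\le\eps\|F(x_0)\|$ can be computed with at most
\[
238\,Lc(1+c)\ln(1/\eps)
\]
products with $A$ or $A^T$, and $O(n)$ further operations per product.
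\end{theorem}
\begin{proof}
By Lemma~\ref{le:model} and \eqref{eq:method}, we have $\|F(x_k)+(A-D)d_k\|\le\theta\|F(x_k)\|$ for all $D\in\cD$. The choice $D=D(x_k)$ gives \eqref{eq:inexact}. The matrix $D$ supplied by \eqref{eq:secant} gives the first inequality in \eqref{eq:rate}, and Lemma~\ref{le:basic} gives the second.

To compute $d_k$, apply FISTA to $\phi_{x_k}$ with $h(d)=|r|^T|d|$, whose proximal map is a componentwise soft thresholding. The gradient $A^T(r+2Ad)+2d$ of the smooth part costs two products, and we may take $\Lambda=2(1+L^2)$. Let $\chi:=(1+L^2)/(1+c^{-2})$. Since $\|A^{-1}\|\le c$, we have $\chi\ge1$, and \eqref{eq:gain} gives $|\phi_{x_k}(\bar d)|\ge(1+c^{-2})\|\bar d\|^2$. By Lemma~\ref{le:fista}, after $j=\lfloor3\sqrt\chi\rfloor$ iterations the optimality gap is at most $\frac49|\phi_{x_k}(\bar d)|$, so \eqref{eq:method} holds. One outer iteration therefore costs $2j+1\le7\sqrt\chi\le14Lc/(1+c)$ products. By \eqref{eq:rate}, at most $\lceil16(1+c)^2\ln(1/\eps)\rceil\le17(1+c)^2\ln(1/\eps)$ outer iterations are needed.
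\end{proof}

\begin{remark}
The hypothesis of Theorem~1 of \cite{BFP} is $\|[A-D(x)]^{-1}\|<1/2$ for all $x$. It implies $\|A^{-1}\|<1$, hence $c(A)<\infty$. The maximum in \eqref{eq:c} is then attained at a sign matrix \cite[Proposition~2.3]{ZH}, so in the Euclidean norm the hypothesis says that $c(A)<1/2$. Theorem~\ref{th:upper} needs only unique solvability, but it selects the step among those allowed by \eqref{eq:inexact}. No knowledge of $c(A)$ is required if one runs $\lfloor3\sqrt{1+L^2}\rfloor$ inner iterations. For $c\ge1$ this changes only the constant in the cost.
\end{remark}

\begin{example}
Let $A$ be $8/5$ times a cyclic permutation matrix of order $3$, and let $b=(8/5)(1,1,1)^T$. The exact semi-smooth Newton method cycles on this problem; see \cite[Section~7]{GBRS} and \cite[Section~6]{RR}. All singular values of $A$ equal $8/5$, so $c(A)\le5/3$ and \eqref{eq:method} converges from every point.
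\end{example}

\section{Lower Bounds on the Computational Cost}\label{sec:lower}
We first say which algorithms are considered.

\begin{definition}
An \emph{algorithm} receives $b$, may use randomness and arbitrary measurable computations in exact arithmetic, and learns about $A$ through adaptively chosen queries.
\begin{enumerate}[(i)]
\item In a \emph{product}, it submits $q$ and receives $Aq$ or $A^Tq$, as it wishes.
\item In a \emph{$\theta$-solve}, it submits $D\in\cD$ and $f$, chooses $J=A-D$ or $J=(A-D)^T$, and receives some $d$ with $\|Jd-f\|\le\theta\|f\|$.
\end{enumerate}
It \emph{solves $\cM(L,c)$ to accuracy $\eps$} if, for every $A\in\cM(L,c)$, every $b$ and every admissible way of answering, it returns with probability at least $1/2$ a vector $\hat x$ with $\|F(\hat x)\|\le\eps\|b\|$. Queries are counted in the worst case.
\end{definition}

The hard instances are built from a Hessenberg system whose condition number is $O(1/\delta)$, although its solution persists over $1/\delta^2$ coordinates. This is possible thanks to long couplings from late unknowns to early equations. In a linear system, products with the transpose would travel along these couplings. We let them act only through absolute values, which erase a random sign pattern, and then each product uncovers only one new coordinate. Chains that are uncovered one coordinate at a time are a classical source of lower bounds \cite{NY,CDHS}.

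\subsection{A Well-Conditioned Chain with a Slowly Decaying Solution}
Let $0<\delta\le1/2$ and $N\ge2$. Define $Z,W,M\in\R^{N\times N}$ by
\[
(Zp)_t=p_{t-1}\quad(p_0:=0),\qquad (Wp)_t=\delta\sum_{s=t}^N(1-\delta)^{s-t}p_s,\qquad M=\delta\,\Id-Z+W .
\]
Then $\|M\|_{\rm s}\le3$ and $(Wp)_t=\delta p_t+(1-\delta)(Wp)_{t+1}$, where $(Wp)_{N+1}:=0$.

\begin{lemma}\label{le:M}
\begin{enumerate}[(i)]
\item If $p,q\in\R^N$ and $p_tq_t\ge0$ for all $t$, then $\|p\|\le3\|Mp+q\|/\delta$.
\item $M$ is invertible, $M^{-1}e_1\ge0$, and $(M^{-1}e_1)_N\ge e^{-2\delta^2N}/(3\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $f=Mp+q$ and $f_{N+1}=0$. Choose $\sigma_t\in\{-1,1\}$ with $\sigma_tp_t\ge0$ and $\sigma_tq_t\ge0$, and split $\{1,\ldots,N\}$ into maximal intervals on which $\sigma$ is constant. It suffices to prove, for each such interval $I=\{i,\ldots,j\}$, that
\begin{equation}\label{eq:interval}
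\delta^2\sum_{t\in I}p_t^2\le4\sum_{t\in I}f_t^2+2f_{j+1}^2,
\end{equation}
because summation over the intervals then gives $\delta^2\|p\|^2\le6\|f\|^2$.

Replacing $(p,q)$ by $(-p,-q)$ if necessary, assume that $\sigma=1$ on $I$. Then $p_{i-1}\le0$. If $j<N$, then
\[
f_{j+1}=\delta p_{j+1}+q_{j+1}-p_j+(Wp)_{j+1}\le(Wp)_{j+1},
\]
and $f_{j+1}\le(Wp)_{j+1}$ also holds for $j=N$. Define $w_{j+1}=-|f_{j+1}|$ and $w_t=\delta p_t+(1-\delta)w_{t+1}$ for $t\in I$. By backward induction $w_t\le(Wp)_t$, and hence $\delta p_t-p_{t-1}+w_t\le f_t$ on $I$. Since $w_t-w_{t-1}=\delta(w_t-p_{t-1})$ for $i<t\le j$, we obtain
\begin{equation}\label{eq:w}
w_i\le f_i,\qquad w_t-w_{t-1}+\delta^2p_t\le\delta f_t\quad(i<t\le j).
\end{equation}
Let $z_t=\max\{w_t,0\}$ and $y_t=\max\{-w_t,0\}$, so that $z_{j+1}=0$. For $t\in I$ write
\[
\delta p_t=g_t+h_t,\qquad g_t:=z_t-(1-\delta)z_{t+1},\qquad h_t:=(1-\delta)y_{t+1}-y_t .
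\]
Both $g_t$ and $h_t$ are nonnegative, because $w_t\ge(1-\delta)w_{t+1}$. Telescoping gives $\sum_Ih_t\le y_{j+1}$, and so $\sum_Ih_t^2\le f_{j+1}^2$. To bound $g$, put
\[
E:=\sum_{t=i}^j(z_t-z_{t+1})^2,\qquad S:=\delta^2\sum_{t=i+1}^jz_t^2 .
\]
Using $z_{j+1}=0$, we have
\[
\sum_{t=i+1}^jz_t(w_t-w_{t-1})\ge\sum_{t=i+1}^jz_t(z_t-z_{t-1})=\frac{E-z_i^2}2,
\]
and, by the Cauchy--Schwarz inequality,
\[
\delta^2\sum_{t=i+1}^jp_tz_t\ge\delta\sum_{t=i+1}^jg_tz_t=\delta\sum_{t=i+1}^j\big(z_t^2-(1-\delta)z_tz_{t+1}\big)\ge S .
\]
Multiplying the second inequality of \eqref{eq:w} by $z_t$ and summing therefore gives
\[
\frac{E-z_i^2}2+S\le\delta\sum_{t=i+1}^jf_tz_t\le\frac12\sum_{t=i+1}^jf_t^2+\frac S2 .
\]
As $z_i^2\le f_i^2$, we get $E+S\le\sum_If_t^2$. Finally $g_t=(z_t-z_{t+1})+\delta z_{t+1}$, so $\sum_Ig_t^2\le2(E+S)$. Together with $\delta^2p_t^2\le2g_t^2+2h_t^2$, this proves \eqref{eq:interval}.

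(ii) Invertibility is the case $q=0$ of (i). Starting from $p_N=1$ and $w_{N+1}=0$, define backwards
\[
w_t=\delta p_t+(1-\delta)w_{t+1}\quad(1\le t\le N),\qquad p_{t-1}=\delta p_t+w_t\quad(2\le t\le N).
\]
Then $p>0$, $w=Wp$ and $Mp=(\delta p_1+w_1)e_1$. The recursions give $w_{t-1}=w_t+\delta^2p_t$ and $\delta p_t\le w_t$. Hence $p_t\le2w_{t+1}\le2w_t$ for $t\le N-1$, and so $w_{t-1}\le(1+2\delta^2)w_t$ for $2\le t\le N-1$. Since $w_{N-1}=\delta+\delta^2\le3\delta/2$, we obtain $\delta p_1+w_1\le2w_1\le3\delta e^{2\delta^2N}$.
\end{proof}

The next step moves all long couplings into the nonlinear part of the equation.

\begin{definition}
A \emph{chain} of length $K$ is a triple $(B,C,\bar x)$, where $B\in\R^{K\times K}$ is lower bidiagonal, $C\in\R^{K\times K}$ satisfies $C_{st}=0$ for $s>t+1$, and $B\bar x+C|\bar x|=e_1$. Terms containing $B_{1,0}$ are understood to be absent.
\end{definition}

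\begin{lemma}\label{le:chain}
There is a chain of length $N$ with
\[
B_{tt}=1,\qquad|B_{t,t-1}|\le\frac14,\qquad\|C\|_{\rm s}\le9,\qquad c(B,C)\le\frac{30}\delta,\qquad\bar x_N\ge\frac{e^{-2\delta^2N}}{2\delta}.
\]
\end{lemma}
\begin{proof}
Let $H=M+4\,\Id$, so that $\|H\|_{\rm s}\le7$ and $\|H^{-1}\|_{\rm s}\le1$. Define the columns of a matrix $R$ from right to left by
\[
R_{\cdot,N}=H_{\cdot,N},\qquad R_{\cdot,t-1}=H_{\cdot,t-1}+R_{\cdot,t}/R_{tt}.
\]
The upper triangle of $H$ is nonnegative, its diagonal is at least $4$, and its only entries below the diagonal are $H_{t,t-1}=-1$. By induction, $R$ is upper triangular and nonnegative, with $R_{tt}\ge4$. Thus $H=RB$, where $B$ is lower bidiagonal with $B_{tt}=1$ and $B_{t,t-1}=-1/R_{tt}$. It follows that $\|R^{-1}\|_{\rm s}=\|BH^{-1}\|_{\rm s}\le5/4$ and $\|R\|_{\rm s}=\|HB^{-1}\|_{\rm s}\le10$. The matrix $C:=R^{-1}(M-4\,\Id)$ has the required zero pattern, and $\|C\|_{\rm s}\le9$.

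Let $(B+CD)x=f$ with $D\in\cD$, and put $p=(\Id+D)x$ and $q=4(\Id-D)x$. Then $p_tq_t\ge0$ and $Mp+q=Rf$. Lemma~\ref{le:M} gives $\|p\|\le30\|f\|/\delta$, whence $\|q\|\le10\|f\|+3\|p\|\le100\|f\|/\delta$. Since $x=p/2+q/8$, we get $\|x\|\le30\|f\|/\delta$.

Finally, let $\bar x=\frac12R_{11}M^{-1}e_1\ge0$. Then $R(B\bar x+C|\bar x|)=2M\bar x=Re_1$, and the bound on $\bar x_N$ follows from Lemma~\ref{le:M}.
\end{proof}

A chain can be lengthened at the expense of the norm of $B$. This will produce the factor $L$.

\begin{lemma}\label{le:delay}
Let $(B,C,\bar x)$ be a chain of length $N$ with $B_{tt}=1$ and $|B_{t,t-1}|\le1$, and let $m\ge1$ be an integer. There is a chain $(B',C',\bar x')$ of length $K=(m+2)N$ with
\[
\|B'\|\le2m,\qquad\|C'\|_{\rm s}=\|C\|_{\rm s},\qquad c(B',C')\le3c(B,C)+3,\qquad\bar x'_K=\bar x_N .
\]
\end{lemma}
\begin{proof}
For $t=1,\ldots,N$, take the block of unknowns $z_{t,0},\ldots,z_{t,m},x_t$, in this order. The system with matrices $B',C'$ and right-hand side $f$ is
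\begin{align*}
z_{t,0}+B_{t,t-1}x_{t-1}+(C|x|)_t&=f_{t,0}, & mz_{t,1}-\sqrt m\,z_{t,0}&=f_{t,1},\\
m(z_{t,j}-z_{t,j-1})&=f_{t,j}\quad(2\le j\le m), & x_t-\sqrt m\,z_{t,m}&=f_{t,m+1}.
\end{align*}
The unknown $x_{t-1}$ immediately precedes $z_{t,0}$, so $B'$ and $C'$ have the required zero patterns. Their norms are as stated. For $f=e_1$, a solution is given by $x_t=z_{t,0}=\sqrt m\,z_{t,j}=\bar x_t$, $1\le j\le m$.

Now replace $|x|$ by $Dx$ with $D\in\cD$, and let $f_t$ be the $t$-th block of $f$. Each of the numbers $z_{t,0}$ and $\sqrt m\,z_{t,j}$, $1\le j\le m$, differs from $x_t$ by at most
\[
a_t:=m^{-1/2}\sum_{j=1}^m|f_{t,j}|+|f_{t,m+1}|\le\sqrt2\,\|f_t\|.
\]
Hence $|((B+CD)x)_t|\le|f_{t,0}|+a_t\le\sqrt3\,\|f_t\|$, and so $\|x\|\le\sqrt3\,c(B,C)\|f\|$. The $t$-th block of unknowns has norm at most $\sqrt3\,(|x_t|+a_t)$. The whole vector therefore has norm at most $(3c(B,C)+\sqrt6)\|f\|$.
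\end{proof}

\subsection{Hiding a Chain in an AVE}
The unknown $x_t$ of the chain will be stored as $x_tu_t$, for a random sign pattern $u_t$, and row $s$ of $C$ will be represented by a function $v_s$. On the support of $u_t$, the function $v_s$ must reproduce $C_{st}$ exactly, so that the conditioning is preserved. It must also look like noise until step $s$ is about to be reached.

\begin{lemma}\label{le:space}
Consider a chain of length $K$ with $\|C\|_{\rm s}\le9$. There are a finite probability space $\Omega$, successively finer partitions $\cP_0,\ldots,\cP_K$ of $\Omega$, and functions $u_t,v_t:\Omega\to\R$, $1\le t\le K$, with the following properties.
\begin{enumerate}[(a)]
\item The $u_t$ have disjoint supports, $|u_t|$ is constant on its support, and $\mathbb E\,u_t^2=1$.
\item The $v_s$ are orthogonal, $\mathbb E\,v_s^2\le1800$, and they all vanish if $C=0$.
\item $v_s=C_{st}|u_t|$ on the support of $u_t$, for all $s$ and $t$.
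\item $u_t$ and $v_t$ are constant on each cell of $\cP_t$.
\item $u_t$ has mean zero on each cell of $\cP_k$ if $t\ge k+1$, and so has $v_s$ if $s\ge k+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega$ be the disjoint union of sets $\Omega_1,\ldots,\Omega_K$. The set $\Omega_t$ contains two points $(t,+)$ and $(t,-)$ of weight $1/2$, and a point $(t,s)$ of weight $|C_{st}|$ for each $s$ with $C_{st}\ne0$. We work with these weights. At the end we divide them by their sum $\Sigma$ and multiply all functions by $\sqrt\Sigma$.

Put $\tau(t,\pm)=t$ and $\tau(t,s)=s-1$. Then $\tau\le t$ on $\Omega_t$, by the zero pattern of $C$. The cells of $\cP_k$ are the single points with $\tau\le k$ and the sets $\{\omega\in\Omega_t:\tau(\omega)>k\}$ for $t>k$. Let $u_t=\pm1$ at $(t,\pm)$ and $u_t=0$ elsewhere. All assertions on $u_t$ alone are then clear.

On $\Omega_t$, let $v_s=0$ if $C_{st}=0$, and otherwise let
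\[
v_s=\begin{cases}
C_{st}&\mbox{at }(t,\pm)\mbox{ and at }(t,s')\mbox{ for }s'>s,\\
-\sgn(C_{st})\big(1+\sum_{s'>s}|C_{s't}|\big)&\mbox{at }(t,s),\\
0&\mbox{at }(t,s')\mbox{ for }s'<s .
\end{cases}
\]
This gives (c) and (d). The integral of $v_s$ over $\Omega_t$ is zero. Its support in $\Omega_t$ consists of points with $\tau\ge s-1$, so it lies in one cell of $\cP_k$ when $k\le s-2$. This proves (e). For $s<s'$, the function $v_s$ is constant on the support of $v_{s'}$ in $\Omega_t$, which gives orthogonality. Finally, the integral of $v_s^2$ over $\Omega_t$ is at most $10C_{st}^2+100|C_{st}|\le200|C_{st}|$, and summation over $t$ gives (b).
\end{proof}

We now define the random instance. Fix a chain of length $K$, a number $\beta\ge\max\{1,c(B,C)\}$ and a number $\gamma$ such that
\begin{equation}\label{eq:cases}
\mbox{either}\quad\gamma=2\mbox{ and }\|C\|_{\rm s}\le9,\qquad\mbox{or}\quad\gamma\ge2\mbox{ and }C=0 .
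\end{equation}
Draw $\omega_1,\ldots,\omega_{n_0}$ independently from $\Omega$. For $h:\Omega\to\R$ write $\bh:=n_0^{-1/2}(h(\omega_1),\ldots,h(\omega_{n_0}))^T$. Let $U$ and $V$ be the matrices with columns $\bu_t$ and $\bv_t$, and for $1\le k\le K$ put
\[
P_k:=\Id+\sum_{s\le k}\bu_s\big((B_{ss}-1)\bu_s+B_{s,s-1}\bu_{s-1}\big)^T,\qquad Q_k:=\sum_{s\le k}\bu_s\bv_s^T .
\]
Let $\ell\ge1$ and $n=(\ell+1)n_0$. Write $y\in\R^n$ as $(y_0,\ldots,y_\ell)$ with blocks in $\R^{n_0}$, and likewise for diagonal matrices. Define $A_k\in\R^{n\times n}$ by
\[
A_ky:=\gamma\,\big(y_1,\ldots,y_\ell,\;P_ky_0+\gamma Q_ky_1\big).
\]
Let $\eta>0$, and let $G\in\R^{n\times n}$ have independent standard normal entries, independent of the $\omega_i$. The instance, together with an approximate solution $\bar y$, is
\begin{equation}\label{eq:instance}
A:=A_K+\frac\eta{\sqrt n}\,G,\qquad b:=\gamma\,(0,\ldots,0,\bu_1),\qquad\bar y:=\big(U\bar x,\ \gamma^{-1}|U\bar x|,\ldots,\gamma^{-\ell}|U\bar x|\big).
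\end{equation}
From now on $n_0\to\infty$ while the chain and all other parameters stay fixed. ``With high probability'' means with probability tending to $1$, and $o(1)$ denotes a quantity that tends to $0$ in probability.

\begin{lemma}\label{le:instance}
There is an absolute constant $\alpha_1\ge1$ with the following property. Let $\eps>0$. For all sufficiently large $\ell$ and all sufficiently small $\eta>0$, with high probability,
\[
\|A\|\le\alpha_1\gamma(1+\|B\|),\qquad\max\{c(A),c(A_1),\ldots,c(A_K)\}\le\frac{\alpha_1\beta}\gamma,\qquad\|F(\bar y)\|\le\eps\gamma .
\]
\end{lemma}
\begin{proof}
\emph{Truncated chains.} Let $B^k$ and $C^k$ be obtained from $B$ and $C$ by replacing the rows of index larger than $k$ by those of $\Id$ and $0$, respectively. Given $D\in\cD$, let $J$ be the leading $k\times k$ block of $B+CD$. Setting the entries of $D$ of index larger than $k$ to zero leaves $J$ unchanged and makes $B+CD$ block lower triangular. Hence $\|J^{-1}\|\le\beta$. The matrix $B^k+C^kD$ is block upper triangular, with diagonal blocks $J$ and $\Id$ and an off-diagonal block of norm at most $9$. Thus $c(B^k,C^k)\le11\beta$.

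\emph{Normalization.} By the law of large numbers, $\|\bu_t\|=1+o(1)$ and $\|V\|^2\le1800+o(1)$. For each $t$, divide by $\|\bu_t\|$ the rows $i$ of $U$ and $V$ for which $u_t(\omega_i)\ne0$. This changes $A_k$, $b$ and $\bar y$ by $o(1)$ in norm and preserves the relation (c) between the columns. By Lemma~\ref{le:basic}, we may therefore assume in this proof that $U^TU=\Id$ and $\|V\|\le45$. Then $\gamma\|Q_k\|\le90$ in both cases of \eqref{eq:cases}, and $\|A_K\|\lesssim\gamma(1+\|B\|)$. By (a) and (c), for $x\in\R^K$ and $D\in\cD$,
\begin{equation}\label{eq:tie}
V^T|Ux|=C|x|,\qquad V^TDU=CD',\qquad\mbox{where }D':=\diag\big(|\bu_t|^TD\bu_t\big)\in\cD .
\end{equation}

\emph{Conditioning.} For $x\in\R^K$ and $x'\in\R^{n_0}$ with $U^Tx'=0$, \eqref{eq:tie} gives
\[
(P_k+Q_kD)(Ux+x')=U(B^k+C^kD')x+Q_kDx'+x' .
\]
Call this vector $f$. Its first two terms lie in the range of $U$, so $\|x'\|\le\|f\|$ and $\|x\|\le11\beta\cdot46\|f\|$. Hence $c(P_k,Q_k)\le\beta':=507\beta$.

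Now let $2^\ell\ge\beta'$, and suppose that $(A_k-D)y=f$ with $D\in\cD$ and $y,f\in\R^n$. In blocks, this reads
\begin{equation}\label{eq:blocks}
\gamma y_{j+1}=D_jy_j+f_j\quad(0\le j<\ell),\qquad\gamma(P_ky_0+\gamma Q_ky_1)=D_\ell y_\ell+f_\ell .
\end{equation}
The first group of equations gives $\|y_\ell\|\le2^{-\ell}\|y_0\|+\|f\|$. Substituting $\gamma y_1=D_0y_0+f_0$ in the last equation, we get
\[
\|y_0\|\le\frac{\beta'}\gamma\,\big\|D_\ell y_\ell+f_\ell-\gamma Q_kf_0\big\|\le\frac{\|y_0\|}2+\frac{92\beta'}\gamma\|f\| .
\]
The first group also gives $\|y\|\le\|y_0\|+(\|y\|+\|f\|)/\gamma$. Hence $\|y\|\lesssim\beta\|f\|/\gamma$, that is, $c(A_k)\lesssim\beta/\gamma$.

\emph{The Gaussian term and the residual.} With high probability $\|G\|\le3\sqrt n$; see \cite[Theorem~II.13]{DS}. For small $\eta$, the bounds on $\|A\|$ and $c(A)$ then follow from those on $A_K$ and Lemma~\ref{le:basic}. By \eqref{eq:tie}, we have $P_KU\bar x+Q_K|U\bar x|=U(B\bar x+C|\bar x|)=\bu_1$. Therefore
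\[
A_K\bar y-|\bar y|-b=(0,\ldots,0,-\gamma^{-\ell}|U\bar x|).
\]
Since $\|\bar y\|\le2\|\bar x\|$, we get $\|F(\bar y)\|\le(2^{-\ell}+6\eta)\|\bar x\|$. This is at most $\eps\gamma/2$ for large $\ell$ and small $\eta$, which leaves room for the $o(1)$ error of the normalization.
\end{proof}

\subsection{The Cost of Products and of Newton Solves}
Without the term $G$, one exact product could expose all the vectors $\bu_t$, although with tiny coefficients. The Gaussian term masks this leak. Planted vectors were hidden in a Gaussian matrix in a similar way by Simchowitz, El Alaoui and Recht \cite{SER}, from whom we borrow the projection of the answers and the use of likelihood ratios. The transfer between the two laws below is Le Cam's contiguity; see \cite[Chapter~6]{vdV}.

We give the algorithm extra information, according to a clock. At time $1$ it knows its random seed and the cell of $\cP_1$ that contains each $\omega_i$. Between times $k$ and $k+1$ it may ask for one product, and it is then told the cell of $\cP_{k+1}$ that contains each $\omega_i$. Let $H_k$ be the whole history up to time $k$. An object is \emph{known at time $k$} if it is a measurable function of $H_k$, possibly a different function for each $n_0$. By (d), $b$ is known at time $1$ and $A_k$ is known at time $k$.

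\begin{lemma}\label{le:blind}
Let $1\le k\le K$, and let $h:\Omega\to\R$ have mean zero on each cell of $\cP_k$. If $y\in\R^{n_0}$ is known at time $k$ and $\|y\|\le1$, then $\sqrt{n_0}\,\bh^Ty$ is bounded in probability. In particular, $\bh^Ty=o(1)$.
\end{lemma}
\begin{proof}
By linearity, we may assume that the vectors submitted to $A$ are orthonormal, and likewise those submitted to $A^T$. We describe a product $Aq_j$ requested at time $j$; products with $A^T$ are symmetric. Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of the vectors previously submitted to $A^T$. The vector $(\Id-\Pi_j)Aq_j$ is determined by earlier answers, so we may take the answer to be $\Pi_jAq_j$.

Condition on $\omega=(\omega_1,\ldots,\omega_{n_0})$ and on the seed. This answer then reveals the component of $G$ in the subspace $\{(\Pi_ja)q_j^T:a\in\R^n\}$ of $\R^{n\times n}$. That subspace is determined by the past and is orthogonal to those used earlier. Hence, given $\omega$ and $H_j$, the answer is Gaussian with mean $\Pi_jA_Kq_j$ and covariance $(\eta^2/n)\Pi_j$. Call this law of the process $\mathbb P$. Let $\mathbb Q$ be the law of the process that differs only in that the mean is $\Pi_jA_{j+1}q_j$.

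Under $\mathbb Q$, the history $H_k$ is a function of the cells of $\cP_k$ containing the $\omega_i$ and of randomness independent of $\omega$. Given $H_k$, the variables $h(\omega_i)$ are therefore independent with mean zero. Consequently
\begin{equation}\label{eq:second}
\mathbb E_{\mathbb Q}\big(\sqrt{n_0}\,\bh^Ty\big)^2=\mathbb E_{\mathbb Q}\sum_iy_i^2h(\omega_i)^2\le\max_\Omega h^2 .
\end{equation}
Let $\lambda_k$ be the logarithm of the density of the law of $(\omega,H_k)$ under $\mathbb P$ with respect to its law under $\mathbb Q$. For every event $\mathcal E$ determined by $(\omega,H_k)$ and every $a>0$,
\[
\mathbb P(\mathcal E)\le\mathbb P(\lambda_k>a)+e^a\,\mathbb Q(\mathcal E).
\]
By \eqref{eq:second} and Chebyshev's inequality, the lemma thus holds at time $k$ provided that $\lambda_k$ is bounded in $\mathbb P$-probability.

We prove the latter by induction, starting from $\lambda_1=0$. Suppose that it holds for some $k<K$. If no product is requested at time $k$, then $\lambda_{k+1}=\lambda_k$. Otherwise the ratio of the two Gaussian densities gives
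\[
\lambda_{k+1}=\lambda_k+\tfrac12\rho^2+\rho\zeta,\qquad\rho:=\frac{\sqrt n}\eta\,\big\|\Pi_k(A_K-A_{k+1})q_k\big\|,
\]
where $\zeta$ is standard normal under $\mathbb P$. The blocks of $A_K-A_{k+1}$ are fixed linear combinations of $\bu_s\bu_s^T$, $\bu_s\bu_{s-1}^T$ and $\bu_s\bv_s^T$ with $s\ge k+2$. All these vectors have bounded norm, and by (e) the lemma at time $k$ applies to their inner products with the blocks of $q_k$. So $\rho$ is bounded in probability, for a product with $A$ as well as with $A^T$. Hence so is $\lambda_{k+1}$.
\end{proof}

\begin{lemma}\label{le:fail}
Let $K\ge2$, let $\ell$ and $\eta$ be as in Lemma~\ref{le:instance}, and assume that
\begin{equation}\label{eq:tail}
|\bar x_K|>2\alpha_1\beta\eps .
\end{equation}
If $\hat y\in\R^n$ is known at time $K-1$, then $\|F(\hat y)\|>\eps\|b\|$ with high probability.
\end{lemma}
\begin{proof}
Suppose that $\|F(\hat y)\|\le\eps\|b\|=\eps\gamma(1+o(1))$ and that the bounds of Lemma~\ref{le:instance} hold. By Lemma~\ref{le:basic}, $\|\hat y-\bar y\|\le2\alpha_1\beta\eps+o(1)$. In particular $\|\hat y_0\|$ is bounded in probability on this event. Lemma~\ref{le:blind} and (e) give $\bu_K^T\hat y_0=o(1)\|\hat y_0\|$, while $\bu_K^T\bar y_0=\bar x_K+o(1)$. Hence $|\bar x_K|\le2\alpha_1\beta\eps+o(1)$. By \eqref{eq:tail}, the probability of this tends to zero.
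\end{proof}

We can now prove the two main results.

\begin{theorem}\label{th:lower}
There is an absolute constant $\alpha$ with the following property. Let $L\ge\alpha$, $Lc\ge\alpha$ and $0<\eps\le1/\alpha$. Every algorithm that solves $\cM(L,c)$ to accuracy $\eps$ using only products needs at least
\[
\frac1\alpha\,Lc(1+c)\ln(1/\eps)
\]
of them.
\end{theorem}
\begin{proof}
If $c\ge100\alpha_1$, start from the chain of Lemma~\ref{le:chain}, with
\begin{equation}\label{eq:param}
\delta=\frac{50\alpha_1}c,\qquad N=\Big\lfloor\frac{\ln(1/\eps)}{4\delta^2}\Big\rfloor,\qquad\beta=\frac{100}\delta,\qquad\gamma=2 .
\end{equation}
If $c<100\alpha_1$, start from the chain $B=\Id-Z/2$, $C=0$, $\bar x_t=2^{1-t}$, for which $c(B,C)\le2$, with
\[
N=\big\lfloor\tfrac12\log_2(1/\eps)\big\rfloor,\qquad\beta=9,\qquad\gamma=200\alpha_1/c .
\]
In both cases \eqref{eq:cases} holds, and
\[
3c(B,C)+3\le\beta,\qquad\alpha_1\beta/\gamma\le c,\qquad\bar x_N\ge\beta\sqrt\eps/200 .
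\]
Lengthen the chain by Lemma~\ref{le:delay} with $m=\lfloor L/(3\alpha_1\gamma)\rfloor$. If $\alpha$ is large enough, then $m\ge1$, $N\ge2$ and \eqref{eq:tail} holds. Moreover, in both cases the new length $K$ satisfies
\[
K-2\ge mN\gtrsim Lc(1+c)\ln(1/\eps).
\]
By Lemma~\ref{le:instance}, the matrix \eqref{eq:instance} built from this chain lies in $\cM(L,c)$ with high probability.

Suppose that an algorithm solves $\cM(L,c)$ with at most $K-2$ products. On other inputs, stop it after $K-2$ products. On the random instance it succeeds with probability at least $1/2-o(1)$. But its output is known at time $K-1$, which contradicts Lemma~\ref{le:fail}.
\end{proof}

\begin{remark}
Theorems~\ref{th:upper} and~\ref{th:lower} match in all three parameters. For bounded $c$ the order is that of linear systems \cite{DEM}. For bounded $L$ it is $c^2\log(1/\eps)$, although each system $(A-D)x=b$ can be solved with $O(c\log(1/\eps))$ products.
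\end{remark}

\begin{remark}
The quadratic growth does not occur under the classical condition $\|A^{-1}\|\le1$. In that case $2(A(x-y))^T(F(x)-F(y))\ge\|F(x)-F(y)\|^2$; compare \cite{CYYH}. Hence $T(x)=x-L^{-2}A^TF(x)$ is nonexpansive. Halpern's iteration satisfies $\|x_k-T(x_k)\|\le2\|x_0-x_*\|/(k+1)$ \cite{Lieder}, which gives $\|F(x_k)\|\le2L^2c\|F(x_0)\|/(k+1)$. With restarts, $O(L^2c\log(1/\eps))$ products suffice. So, for bounded $L$, Theorem~\ref{th:lower} separates uniquely solvable AVEs from this class as well.
\end{remark}

\begin{theorem}\label{th:newton}
There is an absolute constant $\alpha$ with the following property. Let $c\ge\alpha$, $0<\eps\le1/\alpha$ and $0<\theta<1$. If an algorithm solves $\cM(\alpha,c)$ to accuracy $\eps$ with at most $T_1$ products and at most $T_2$ $\theta$-solves, then
\[
T_1+T_2\ln(c/\theta)\ge\frac1\alpha\,c^2\ln(1/\eps).
\]
\end{theorem}
\begin{proof}
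Use the chain of Lemma~\ref{le:chain} without lengthening it, with the parameters \eqref{eq:param}. For large $\alpha$, we have $K=N\ge2$ and \eqref{eq:tail} holds. With high probability, $\|A\|\le5\alpha_1$, $c(A)\le c$ and $c(A_k)\le c$ for all $k$.

Let $j\ge1$ be an integer to be chosen. Suppose that a solve with data $D$ and $f$ is requested at time $k$, where $k':=k+j\le K$. We may assume that $\|f\|=1$. We advance the clock to time $k'$ and answer with
\[
d=(A_{k'}-D)^{-1}f\qquad\mbox{or}\qquad d=(A_{k'}-D)^{-T}f,
\]
according to the request, or with $d=0$ if the matrix is singular. This vector is known at time $k'$, so it carries no further information and Lemma~\ref{le:blind} remains valid. We claim that it is an admissible answer with high probability.

We have $\|d\|\le c$, and the residual is $(A-A_{k'})d$ or $(A-A_{k'})^Td$. The Gaussian part of $A$ contributes at most $3\eta c$, which is at most $\theta/2$ for small $\eta$. In the transposed case, the remaining part $(A_K-A_{k'})^Td$ depends on $d$ only through the numbers $\bu_s^Td_\ell$ with $s>k'$. It is $o(1)$ by Lemma~\ref{le:blind}.

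In the other case put $\xi_s:=B_{s,s-1}\bu_{s-1}^Td_0+2\bv_s^Td_1$ for $1\le s\le K$, so that $|\xi_s|\lesssim c$. Since $B_{ss}=1$ and $\gamma=2$,
\begin{equation}\label{eq:res}
\|(A_K-A_{k'})d\|=2\Big\|\sum_{s>k'}\xi_s\bu_s\Big\| .
\end{equation}
The vector $d$ satisfies \eqref{eq:blocks} with $k'$ in place of $k$. Eliminating $d_\ell$ by the first group of equations, we find
\[
2d_1=D_0d_0+f_0,\qquad d_0=g+g'-\sum_{t\le k'}\xi_t\bu_t .
\]
Here $g$ depends only on $D$ and $f$, so it is known at time $k$, and $\|g\|\le1$. The other term is $g'=2^{-\ell-1}D_\ell\cdots D_0d_0$, of norm at most $2^{-\ell}c$.

Let $s\ge k+2$, and substitute these two expressions in the definition of $\xi_s$. By Lemma~\ref{le:blind} at time $k$, the terms $\bu_{s-1}^Tg$ and $\bv_s^T(D_0g+f_0)$ are $o(1)$. By (c),
\[
\bv_s^TD_0\bu_t=\frac{C_{st}}{n_0}\sum_i(D_0)_{ii}\,u_t(\omega_i)|u_t(\omega_i)| .
\]
This is zero for $t\le k$, because then $C_{st}=0$. For $t>k$ it is $o(1)$, by Lemma~\ref{le:blind} with $y_i=(D_0)_{ii}/\sqrt{n_0}$ and $h=u_t|u_t|$, which is a multiple of $u_t$. Since the $\bu_t$ are orthogonal and $\|\bv_s\|\le45$ with high probability, we conclude that
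\[
|\xi_s|\le\tfrac14|\xi_{s-1}|+46\cdot2^{-\ell}c+o(1),\qquad s\ge k+2 .
\]
Iterating from $|\xi_{k+1}|\lesssim c$, we obtain $\sum_{s>k'}|\xi_s|\lesssim4^{-j}c+N2^{-\ell}c+o(1)$. Thus there is $j\lesssim\ln(c/\theta)$ such that, for large $\ell$, the quantity \eqref{eq:res} is at most $\theta/2$ with high probability. This proves the claim.

Now answer every solve in this way when the answer is admissible, and exactly otherwise. Suppose that $T_1+jT_2\le N-2$. The number of requests does not depend on $n_0$, so with high probability no exact answer is ever used. The output then coincides with a vector known at time $K-1$, and Lemma~\ref{le:fail} shows that the probability of success tends to zero. This is a contradiction, as in the proof of Theorem~\ref{th:lower}. Hence $T_1+jT_2\ge N-1\gtrsim c^2\ln(1/\eps)$.
\end{proof}

\begin{remark}
An iteration of \eqref{eq:inexact} consists of one product and one $\theta$-solve, with $D=D(x_k)$ and $f=-F(x_k)$. A line search adds one product, and smoothing the absolute value replaces $D(x_k)$ by another element of $\cD$. Theorem~\ref{th:newton} applies to all such variants that accept any solution of the linear system within the tolerance $\theta$. Each of them needs at least a constant times $c^2\ln(1/\eps)/\ln(c/\theta)$ iterations on some instance. For bounded $L$, Theorem~\ref{th:upper} attains this order, up to the logarithm, with products alone.
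\end{remark}

\section{Final Remarks}\label{sec:final}
Every uniquely solvable AVE can be solved by a matrix-free inexact semi-smooth Newton method whose residual decreases $Q$-linearly from any starting point, at a rate independent of the dimension. Its cost is optimal up to an absolute constant and exceeds that of one Newton system by a factor of order $1+c$.

These are worst-case statements, and we have not tested the method numerically. The lower bounds use instances of very large dimension, which we did not estimate. Some growth of the dimension is unavoidable, since $n$ products determine $A$, and it would be useful to know whether a dimension polynomial in $L$, $c$ and $1/\eps$ suffices. Theorem~\ref{th:newton} does not cover exact solves, and we do not know whether its logarithmic factor is needed. The optimal cost in terms of the condition numbers for the $1$-norm and the $\infty$-norm also remains to be found.

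\end{document}
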